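\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algorithmic}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\numberwithin{equation}{section}

\def\R{{\mathbb R}}
\def\E{{\mathbb E}}
\def\D{{\mathcal D}}
\def\U{{\mathcal U}}
\def\Hsp{{\mathcal H}}
\def\PL{\mathcal{PL}_n}
\def\one{{\mathbf 1}}
\def\eps{\varepsilon}
\def\banditrank{\operatorname{BanditRank}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\tr}{tr}

\title{A Short Analysis of Bandit Optimization\\ Over the Permutahedron}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the bandit game over the permutahedron, a player repeatedly ranks $n$ items
and sees only the inner product of its ranking with a hidden vector. Ailon,
Hatano and Takimoto proved that their algorithm $\banditrank$, which samples from
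the Plackett-Luce model, has expected regret $O(n^{3/2}\sqrt T)$ over $T$ steps
and takes time $O(n^3)$ per step. Their proof rests on a variance inequality,
verified by a long symbolic computation with $3$-by-$3$ matrices of rational
functions.

We give a short, self-contained proof of their theorem, for both the symmetrized
and the standard permutahedron, in which that computation does not occur. The
variance inequality turns out to be a case of the Cram\'er-Rao bound. A single
quadratic form equals the rate of change of the expected loss and bounds the
Fisher information of the ranking, so Cauchy-Schwarz shows that it is at most the
variance of the loss.
\end{abstract}

\section{Introduction}

A player must put the items of $V=\{1,\dots,n\}$ in order, once in each of $T$
steps. In step $t$, item $v$ has a hidden quality $s_t(v)$, and placing it in
position $\pi_t(v)$ costs $\pi_t(v)s_t(v)$. The player is told only the total cost
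$\pi_t's_t$, much as a search engine may learn how satisfied a user was without
learning which result was responsible. The aim is to keep down the \emph{regret},
the amount by which the accumulated cost exceeds that of the best fixed ranking.
This is bandit linear optimization over the \emph{permutahedron}, the convex hull
of the $n!$ position vectors.

Ailon, Hatano and Takimoto~\cite{AHT} designed an efficient algorithm for this
game, called $\banditrank$. Its guarantee is their main theorem
\cite[Theorem~1]{AHT}. We reprove that theorem, with the same algorithm and the
same assumption on the losses.

\section{Results, Techniques and Contribution}\label{sec:compare}

Theorem~\ref{thm:main} below gives expected regret at most $8n^{3/2}\sqrt T$ and
time $O(n^3)$ per step. The only earlier proof we know of is the original one. It
rewrites a potential function as an expectation over random tournaments with
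independent edges, and then shows that the loss of such a tournament has no more
variance than the loss of a Plackett-Luce ranking \cite[Lemma~2]{AHT}. This
comparison is the hard step. Both second moments are expanded over pairs of pairs,
the difference is split into one $3$-by-$3$ matrix for each triple of items, and
the entries and a minor of that matrix are computed symbolically.

Our proof has no tournaments, and the regret bound needs no probability involving
three items. Let $Q$ be the second derivative of the potential in a direction $s$.
Let $X$ be the loss of a Plackett-Luce ranking against $s$, and let $Z$ be the
derivative of its log-likelihood in the direction $s$. We show that
\[
\Cov(X,Z)=-Q \qquad\text{and}\qquad \Var(Z)\le Q .
\]
The identity comes from differentiating $\E[X]$. The inequality holds because an
item is less likely to be picked from a large pool than from a pool of two.
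Cauchy-Schwarz now gives $Q\le\Var(X)$, and a Taylor expansion of the potential
turns this into the regret bound. The argument treats the symmetrized and the
standard permutahedron together, whereas \cite{AHT} only outlines the latter. We
also spell out the running time.

Several ingredients are due to others. The potential is that of
Ailon~\cite{Ailon} and of \cite{AHT}. The loss estimator and its two moment bounds
are standard \cite{DHK,CL}, and analyzing a perturbation algorithm through the
Hessian of its potential follows Abernethy et al.~\cite{ALST}. The stage-by-stage
formula for the Fisher information $\Var(Z)$ appears in Hajek, Oh and
Xu~\cite{HOX}. The bound $\Var(Z)\le Q$ was proved by Goswami
\cite[Theorem~5.5]{Goswami} in a study of preference learning, by essentially the
argument we give in (\ref{eq:pair}).

The closest work in online learning is that of Wei~\cite[Section~3]{Wei}. It
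isolates the condition that the Hessian be dominated by the covariance of the
action, and bounds the Hessian by Cauchy-Schwarz using the Fisher information of
the \emph{perturbation}. This leads to different algorithms, with adaptive
perturbations, for general action sets. For the Gumbel perturbation behind
Plackett-Luce, that step yields only $Q^2\le\Var(X)\|s\|_2^2$, which is too weak
when the weights are far apart and $Q$ is tiny. Our contribution is to use the
Fisher information of the \emph{ranking} instead. It shrinks together with $Q$, and
yields the lemma of \cite{AHT} with no loss in the constant.

The regret bound below is proved from scratch. The running time uses one classical
fact about the Plackett-Luce model, stated in Section~\ref{sec:main}.

\section{Definitions and Problem Statement}\label{sec:def}

Let $n\ge2$, and let $S_n$ be the set of bijections $\pi:V\to\{1,\dots,n\}$, viewed
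as vectors in $\R^n$. A prime denotes transposition, and $\one$ is the all-ones
vector. We write $[u,v]_\pi$ for the indicator of $\pi(u)<\pi(v)$. The symmetrized
ranking $\hat\pi:=\pi-\frac{n+1}2\one$ is orthogonal to $\one$, and its coordinates
are $\hat\pi(u)=\sum_{v\ne u}(\frac12-[u,v]_\pi)$. Hence, for every $s\in\R^n$,
\begin{equation}\label{eq:pairs}
\hat\pi's=\sum_{u<v}\Bigl(\tfrac12-[u,v]_\pi\Bigr)\bigl(s(u)-s(v)\bigr).
\end{equation}

The \emph{action} of a ranking is $a(\pi):=\hat\pi+m\one$. Taking $m=0$ gives the
symmetrized game, and taking $m=\frac{n+1}2$ gives the standard game, in which
$a(\pi)=\pi$. In step $t$ the player picks $\pi_t$ and observes only
$\ell_t:=a(\pi_t)'s_t$. In either game we assume
\begin{equation}\label{eq:bounded}
|a(\pi)'s_t|\le1\qquad\text{for all $t$ and all }\pi\in S_n .
\end{equation}
This implies $|\hat\pi's_t|\le1$, because $\hat\pi$ is half the difference between
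the actions of $\pi$ and of its reversal.

The shift $m\one$ cancels when two rankings are compared, so in both games the
\emph{expected regret} is
\[
R_T:=\max_{\sigma\in S_n}\ \E\sum_{t=1}^T(\hat\pi_t-\hat\sigma)'s_t .
\]
When $s_1,\dots,s_T$ are fixed in advance, the maximizer is the best ranking in
hindsight. We also allow $s_t$ to depend on $\pi_1,\dots,\pi_{t-1}$. The comparator
$\sigma$ is nonrandom in either case, as it is in the analysis of \cite{AHT}. We
write $\E_t$ for expectation conditioned on the first $t-1$ steps and on $s_t$.

\section{Algorithm $\banditrank$ and its Guarantee}\label{sec:main}

Algorithm~\ref{alg:main} with $m=0$ is the algorithm of \cite{AHT}. It keeps a
weight for each item, usually plays a noisy sorting of the weights, and
occasionally plays from the uniform distribution $\U_n$ on $S_n$.

\begin{algorithm}[ht]
\caption{$\banditrank(n,\eta,\gamma,T)$}\label{alg:main}
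\begin{algorithmic}[1]
\STATE $w_0=0\in\R^n$
\FOR{$t=1,\dots,T$}
\STATE play $\pi_t\sim\D_t:=\gamma\,\U_n+(1-\gamma)\PL(w_{t-1})$ and observe $\ell_t$
\STATE $\tilde s_t=\ell_tP_t^+a(\pi_t)$, where $P_t^+$ is the pseudo-inverse of
$P_t:=\E_{\pi\sim\D_t}[a(\pi)a(\pi)']$
\STATE $w_t=w_{t-1}+\eta\tilde s_t$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\paragraph{The Plackett-Luce Distribution:}
For $w\in\R^n$, a ranking from $\PL(w)$ fills positions $1,\dots,n$ in turn. Each
position goes to a still unplaced item $u$, with probability proportional to
$e^{w(u)}$. We write $\E_w$, $\Var_w$ and $\Cov_w$ for moments under this
distribution. Conditioning on the stage at which the first of $u,v$ is placed gives
\begin{equation}\label{eq:puv}
p_{uv}:=\E_w\bigl[[u,v]_\pi\bigr]=\frac{e^{w(u)}}{e^{w(u)}+e^{w(v)}} .
\end{equation}
For the running time we need the random utility representation
\cite{Yellott,Marden}: $\PL(w)$ is the law of the decreasing order of the numbers
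$w(u)+G_u$, where the $G_u$ are independent standard Gumbel variables. Thus the
order induced on a subset of $V$ is Plackett-Luce with the same weights, and the
orders induced on disjoint subsets are independent.

\begin{thm}\label{thm:main}
Assume (\ref{eq:bounded}), in either the symmetrized or the standard game. If
$0<\gamma\le1$ and $0<\eta\le\gamma/24$, then $\banditrank$ satisfies
\begin{equation}\label{eq:general}
R_T\le\frac{n^2}{2\eta}+\eta nT+\gamma T .
\end{equation}
With $\gamma=\min\{1,n^{3/2}/\sqrt T\}$ and $\eta=\gamma/(12n)$, it satisfies
$R_T\le8n^{3/2}\sqrt T$. Each step takes time $O(n^3)$, counting arithmetic
operations and exponentials at unit cost.
\end{thm}

\begin{proof}
Let $g(x):=\log(e^{x/2}+e^{-x/2})$, and define the potential
\[
\Phi(w):=\sum_{u<v}g\bigl(w(u)-w(v)\bigr).
\]
Since $g(0)<1$ and $g(x)\ge|x|/2$, we have, using (\ref{eq:pairs}),
\begin{equation}\label{eq:ends}
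\Phi(0)\le n^2/2\qquad\text{and}\qquad\Phi(w)\ge-\hat\sigma'w
\quad\text{for all }\sigma\in S_n .
\end{equation}
At $x=w(u)-w(v)$ we have $g'(x)=p_{uv}-\frac12$ and $g''(x)=p_{uv}p_{vu}$. By
(\ref{eq:pairs}) and (\ref{eq:puv}), therefore,
\begin{equation}\label{eq:derivs}
\begin{gathered}
\nabla\Phi(w)=-\E_w[\hat\pi],\\
Q_w(s):=s'\nabla^2\Phi(w)s=\sum_{u<v}p_{uv}p_{vu}\bigl(s(u)-s(v)\bigr)^2 .
\end{gathered}
\end{equation}
The heart of the proof is the next lemma, proved in Section~\ref{sec:lemma}. It is
equivalent to \cite[Lemma~2]{AHT}, since $Q_w(s)$ is the variance that
(\ref{eq:pairs}) would have if its terms were independent.

\begin{lem}\label{lem:main}
For all $w,s\in\R^n$, we have $Q_w(s)\le\Var_w(\hat\pi's)$.
\end{lem}

\noindent
Since $\Var_w(\hat\pi's)=\Var_w(a(\pi)'s)\le\E_w[(a(\pi)'s)^2]$, the lemma implies
\begin{equation}\label{eq:dominate}
(1-\gamma)\,Q_{w_{t-1}}(s)\le s'P_ts\qquad\text{for all }s\in\R^n .
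\end{equation}

\medskip\noindent\emph{The estimator.}
Under $\U_n$ the coordinates of $\hat\pi$ are exchangeable, sum to zero, and have
mean $0$ and variance $(n^2-1)/12$. Consequently
\begin{equation}\label{eq:uniform}
M:=\E_{\pi\sim\U_n}[a(\pi)a(\pi)']
=\frac{n(n+1)}{12}\Bigl(I-\frac{\one\one'}n\Bigr)+m^2\one\one' .
\end{equation}
Let $\Hsp$ be $\one^\perp$ in the symmetrized game and $\R^n$ in the standard game.
All actions lie in $\Hsp$, and $P_t\succeq\gamma M$. So $P_t$ has range $\Hsp$, and
its eigenvalues on $\Hsp$ are at least $\gamma n^2/12$. In particular,
$\E_t[\tilde s_t]=P_t^+P_ts_t$ is the orthogonal projection of $s_t$ on $\Hsp$.
Together with $|\ell_t|\le1$ and $\|a(\pi_t)\|_2\le n^{3/2}$, this gives
\begin{gather}
\E_t[x'\tilde s_t]=x's_t\quad\text{for all }x\perp\one,\label{eq:unbiased}\\
\E_t[\tilde s_t'P_t\tilde s_t]\le\E_t[a(\pi_t)'P_t^+a(\pi_t)]=\tr(P_t^+P_t)\le n,
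\label{eq:trace}\\
|\tilde s_t(u)-\tilde s_t(v)|\le\sqrt2\,\|\tilde s_t\|_2
\le\frac{12\sqrt2}{\gamma\sqrt n}\le\frac{12}\gamma .\label{eq:size}
\end{gather}

\medskip\noindent\emph{The regret.}
By (\ref{eq:size}) and $\eta\le\gamma/24$, each difference $w(u)-w(v)$ moves by at
most $\frac12$ in one step. From $g''(x)=(e^{x/2}+e^{-x/2})^{-2}$ we see that
$g''(x+h)\le e^{|h|}g''(x)$. Hence $Q_w\le2Q_{w_{t-1}}$ for all $w$ on the segment
from $w_{t-1}$ to $w_t$, and Taylor's theorem gives
\[
\Phi(w_t)-\Phi(w_{t-1})\le
-\eta\,\E_{w_{t-1}}[\hat\pi]'\tilde s_t+\eta^2Q_{w_{t-1}}(\tilde s_t).
\]
Multiply by $1-\gamma$, and note that
$(1-\gamma)\E_{w_{t-1}}[\hat\pi]=\E_t[\hat\pi_t]$. Then (\ref{eq:dominate}),
(\ref{eq:unbiased}) and (\ref{eq:trace}) yield
\[
(1-\gamma)\,\E_t\bigl[\Phi(w_t)-\Phi(w_{t-1})\bigr]
\le-\eta\,\E_t[\hat\pi_t's_t]+\eta^2n .
\]
Fix $\sigma\in S_n$. By (\ref{eq:ends}) and (\ref{eq:unbiased}),
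$\E[\Phi(w_T)]\ge-\eta\,\E\sum_t\hat\sigma's_t$. Summing over $t$ and dividing by
$\eta$, we obtain
\[
\E\sum_{t=1}^T\hat\pi_t's_t\le
(1-\gamma)\,\E\sum_{t=1}^T\hat\sigma's_t+\frac{n^2}{2\eta}+\eta nT .
\]
As $|\hat\sigma's_t|\le1$, this proves (\ref{eq:general}). If $T\ge n^3$, the stated
parameters make the right side of (\ref{eq:general}) equal to
$(6+\frac1{12}+1)n^{3/2}\sqrt T$. If $T<n^3$, then trivially
$R_T\le2T\le2n^{3/2}\sqrt T$.

\medskip\noindent\emph{The running time.}
Put $w=w_{t-1}$. Drawing $\pi_t$ takes time $O(n^2)$, as does computing
$\E_w[\hat\pi]$ and $M$ from (\ref{eq:derivs}) and (\ref{eq:uniform}). To form
$P_t$ it remains to find the covariance matrix of $\hat\pi$ under $\PL(w)$. Its
rows sum to zero, so it suffices to compute, for $u\ne v$,
\begin{equation}\label{eq:cov}
\Cov_w\bigl(\hat\pi(u),\hat\pi(v)\bigr)
=\sum_{y\ne u}\sum_{z\ne v}\Cov_w\bigl([u,y]_\pi,[v,z]_\pi\bigr).
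\end{equation}
Disjoint pairs are independent, so only the fewer than $3n$ terms with $y=v$, $z=u$
or $y=z$ contribute. Each depends on the order of at most three items and takes
constant time. Thus $P_t$ is found in time $O(n^3)$. Finally, $P_t^+a(\pi_t)$
equals $P_t^{-1}a(\pi_t)$ in the standard game and $(P_t+\one\one')^{-1}a(\pi_t)$
in the symmetrized game, so Gaussian elimination finds it in time $O(n^3)$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:main}}\label{sec:lemma}

Draw $\pi\sim\PL(w)$. Let $i_k$ be the item in position $k$, and let
$V_k:=V\setminus\{i_1,\dots,i_{k-1}\}$ be the pool from which it is picked. Given
$i_1,\dots,i_{k-1}$, the law of $i_k$ is
\[
q_k(u):=\frac{e^{w(u)}}{\sum_{v\in V_k}e^{w(v)}}\quad(u\in V_k),
\qquad q_k(u):=0\quad(u\notin V_k).
\]
The probability of $\pi$ is $p(\pi|w)=\prod_kq_k(i_k)$. Its logarithmic derivative
in the direction $s$ is
\[
Z:=\frac{d}{d\eps}\Big|_{\eps=0}\log p(\pi|w+\eps s)
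=\sum_{k=1}^n\Bigl(s(i_k)-\sum_uq_k(u)s(u)\Bigr).
\]
Given $i_1,\dots,i_{k-1}$, the $k$th summand has mean zero and variance
$\sum_{u<v}q_k(u)q_k(v)(s(u)-s(v))^2$. The summands are therefore uncorrelated,
$\E_w[Z]=0$, and
\[
\E_w[Z^2]=\sum_{u<v}\bigl(s(u)-s(v)\bigr)^2\sum_k\E_w[q_k(u)q_k(v)] .
\]
The product $q_k(u)q_k(v)$ vanishes unless both $u$ and $v$ are in $V_k$, and in
that case $q_k(v)\le p_{vu}$. Hence
\begin{equation}\label{eq:pair}
\sum_k\E_w[q_k(u)q_k(v)]\le p_{vu}\sum_k\Pr[\,i_k=u,\ v\in V_k\,]=p_{vu}p_{uv},
\end{equation}
because the events in the middle sum partition the event that $u$ precedes $v$.
This shows that $\E_w[Z^2]\le Q_w(s)$.

By (\ref{eq:derivs}), $\sum_\pi p(\pi|w+\eps s)\,\hat\pi's=-\nabla\Phi(w+\eps s)'s$.
Differentiating at $\eps=0$ gives $\E_w[Z\,\hat\pi's]=-Q_w(s)$. Since $Z$ has mean
zero, Cauchy-Schwarz yields
\[
Q_w(s)^2\le\Var_w(\hat\pi's)\,\E_w[Z^2]\le\Var_w(\hat\pi's)\,Q_w(s).
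\]
If $Q_w(s)>0$ we divide by it, and otherwise there is nothing to prove. \qed

\section{Future Work}

Lemma~\ref{lem:main} is an equality for $n=2$, but at $w=0$ its two sides differ by
a factor of $(n+1)/3$. We do not know whether this slack can be used to lower the
regret of $\banditrank$ toward $O(n\sqrt T)$. It would also be interesting to find
other polytopes with an easily sampled distribution on the vertices whose Fisher
information is dominated by the Hessian of its potential. The Cauchy-Schwarz step
above would apply to them unchanged.

\appendix

\section{A closed form for the covariance}

Nothing above depends on this appendix. It evaluates (\ref{eq:cov}) for use in an
implementation, and gives an independent check of Lemma~\ref{lem:main}. Rank
covariances in random utility models were studied earlier by Henery~\cite{Henery}.

Put $x_u:=e^{w(u)}$. For distinct $u,v,z$ define the symmetric quantity
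\[
K_{uvz}:=\frac{x_ux_vx_z}{(x_u+x_v+x_z)(x_u+x_v)(x_u+x_z)(x_v+x_z)} .
\]
Then
\begin{align*}
\Cov_w\bigl([u,v]_\pi,[u,z]_\pi\bigr)
&=\frac{x_u}{x_u+x_v+x_z}-\frac{x_u^2}{(x_u+x_v)(x_u+x_z)}\\
&=(x_v+x_z)K_{uvz},
\end{align*}
which is a quarter of the diagonal entry $H_{aa}$ of \cite{AHT}. Reversing a
comparison changes the sign of a covariance. So a third item $z$ contributes
\[
\bigl((x_u+x_v)-(x_u+x_z)-(x_v+x_z)\bigr)K_{uvz}=-2x_zK_{uvz}
\]
to (\ref{eq:cov}), where the three terms come from the comparisons that share $z$,
$v$ and $u$ respectively. Therefore, for $u\ne v$,
\[
c_{uv}:=-\Cov_w\bigl(\hat\pi(u),\hat\pi(v)\bigr)
=p_{uv}p_{vu}+2\sum_{z\ne u,v}x_zK_{uvz}.
\]
The rows of the covariance matrix sum to zero, so
$\Var_w(\hat\pi's)=\sum_{u<v}c_{uv}(s(u)-s(v))^2$. Since $c_{uv}\ge p_{uv}p_{vu}$,
this confirms Lemma~\ref{lem:main} term by term.

\end{document}
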